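\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\Os}{\mathcal{O}_s}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title[Consistency of an Empirical Likelihood ABC Method]{On the Consistency of an Empirical Likelihood ABC Method: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Some statistical models are easy to simulate but have no tractable likelihood. For such models Chaudhuri, Ghosh, Nott and Pham proposed a posterior built from an empirical likelihood of simulated summary statistics, and their main theorem asserts that it is consistent. We give a short proof. One inequality shows, without their feasibility assumption, that the posterior is consistent whenever it is defined with high probability. To show that it is defined, we use Fubini's theorem to pass to a single parameter value, where positive weights can be written down. This replaces their lemma on random convex hulls. Two examples show that the printed assumptions do not by themselves make the posterior well defined, so we state the conditions for this second step explicitly. The variational formula that motivates the method is also derived, in one display.
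\end{abstract}

\maketitle

\section{Introduction}

Bayesian inference normally starts from a likelihood that can be evaluated. When a model is available only as a simulator, approximate Bayesian computation (ABC) works instead with summary statistics, and favours the parameter values whose simulated summaries resemble the observed one. Resemblance can be measured by a distance, by a fitted normal density as in \citet{wood10}, or by an empirical likelihood \citep{owen01}.

Empirical likelihood was brought into this setting by \citet{mengersen13}, whose method needs analytic estimating equations. \citet{cgnp18} removed this requirement by reweighting simulated summaries so that their mean equals the observed summary. \citet{cgnp20}, hereafter CGNP, added an entropy factor, motivated by a variational approximation. Their main result is posterior consistency. It is their Theorem 2, although their text calls it Theorem 1, which is the number of the variational formula. We prove both results. The method is developed further by \citet{cgp24}. We have not seen the full text of that article, and our comparisons refer to the two preprints.

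The consistency proof of CGNP rests on two lemmas. The first asserts that the likelihood is positive at all points of a shrinking neighbourhood of the true value simultaneously, on the ground that certain random convex hulls contain the unit sphere. The second asserts that the likelihood vanishes far from the true value. An identification argument of the second kind was given for rejection ABC by \citet{fmr15}. For general results on the bodies contained in a random convex hull, see \citet{hlo21}.

In this article we dispense with the first lemma. The posterior needs only a positive normalising constant, and by Fubini's theorem this can be checked one parameter value at a time. At a single value, exponential tilting supplies strictly positive weights. No random convex hull has to be shown to contain a ball, and this step needs no information on how simulations at different parameter values are related. The idea of the second lemma is retained, and takes the form of a single deterministic inequality.

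One qualification is necessary. As printed, the theorem of CGNP is false, because the normalising constant can be zero with probability tending to one. We prove that its conclusion holds in every case in which the posterior is defined with high probability. We then prove that the normalising constant is positive under a prior mass condition, which their proof uses tacitly, and a condition on the simulation errors. The latter follows from their feasibility assumption if the errors have one common law. If the law may vary, that assumption is insufficient and our condition replaces it.

Section~\ref{sec:post} recalls the variational approximation and the posterior. Section~\ref{sec:prop} states the consistency theorem, followed by two complements that its proof does not use. Section~\ref{sec:ex} contains the counterexamples and Section~\ref{sec:disc} a brief discussion. The proofs are in the Appendix.

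\section{The ABC Empirical Likelihood Posterior}\label{sec:post}

Let $\pi$ be a prior density on $\Theta\subseteq\R^d$, and write $\pi(A)$ for the prior mass of a set $A$. A data set of size $n$ generated at $\theta$ is reduced to a summary in $\R^r$, whose density $f_0(y\mid\theta)$ depends on $n$. The observed summary $Y_o$ is generated at $\theta_o$. For each $\theta$ the simulated summaries $Y_1(\theta),\ldots,Y_m(\theta)$ are i.i.d.\ from $f_0(\cdot\mid\theta)$ and independent of $Y_o$. Densities and simulations are jointly measurable in all their arguments, so that integrals over $\theta$ make sense.

\subsection{The Variational Approximation}

Let $f(\theta,y,y_o)$ be any joint density for the parameter, a simulated summary and the observed summary. Fix $y_o$ with marginal density $0<f(y_o)<\infty$, and put
\[
L(\theta)=\int f_0(y\mid\theta)\log\frac{f(\theta,y,y_o)}{f_0(y\mid\theta)}\,dy,\qquad C=\int_\Theta e^{L(\theta)}\,d\theta .
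\]
Thus $L(\theta)$ is the expectation of $\log f$ under $f_0(\cdot\mid\theta)$ plus the differential entropy of $f_0(\cdot\mid\theta)$. The following is Theorem 1 of CGNP. The condition $C>0$ only says that its formula is meaningful.

\begin{theorem}\label{thm:var}
If $C>0$, then $f'(\theta\mid y_o)=e^{L(\theta)}/C$ is a density. Among densities of the form $q(\theta,y)=q'(\theta)f_0(y\mid\theta)$, the divergence $D_{KL}\left(q\,\|\,f(\cdot,\cdot\mid y_o)\right)$ is minimised exactly when $q'=f'(\cdot\mid y_o)$ almost everywhere.
\end{theorem}

Our proof is the standard calculation for updating one factor of a variational approximation; see \citet[Section 10.1]{bishop06} or \citet{ow10}.

\subsection{The Estimated Posterior}

Let $h_i(\theta)=Y_i(\theta)-Y_o$. The empirical likelihood of CGNP is
\[
l_n(\theta)=\max\left\{\Big(\prod_{i=1}^m w_i\Big)^{1/m}~:~w_i\ge0,\ \sum_{i=1}^m w_i=1,\ \sum_{i=1}^m w_ih_i(\theta)=0\right\},
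\]
with value zero if the constraints cannot be met. So $l_n(\theta)>0$ precisely when they can be met by strictly positive weights.

The entropy is estimated, following \citet{bsy19}, by
\begin{equation}\label{eq:H}
\hat H_n(\theta)=c_n+\frac rm\sum_{i=1}^m\sum_{j=1}^k\nu_j\log\rho_{(j),i}(\theta).
\end{equation}
Here $c_n$ is a constant, the deterministic weights $\nu_j$ sum to one, and $\rho_{(j),i}(\theta)$ is the distance from $Y_i(\theta)$ to its $j$th nearest neighbour among the other replicates. Ties between replicates have probability zero at each $\theta$, and we set $\hat H_n(\theta)=0$ when one occurs. The posterior is
\[
\hat\Pi_n(d\theta)=\frac{l_n(\theta)e^{\hat H_n(\theta)}\pi(\theta)\,d\theta}{Z_n},\qquad
Z_n=\int_\Theta l_n(\theta)e^{\hat H_n(\theta)}\pi(\theta)\,d\theta .
\]
If $Z_n=0$ there is no posterior probability measure, and we put $\hat\Pi_n=0$. Like CGNP, we take it as part of the definition that $Z_n$ is finite, at least with probability tending to one. Proposition~\ref{prop:finite} gives conditions under which this is automatic.

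\section{Properties of the Posterior}\label{sec:prop}

\subsection{Posterior Consistency}

Let $n\to\infty$ and $m=m(n)\to\infty$. The phrase ``with high probability'' means with probability tending to one. Write
\[
Y_i(\theta)=\fg^{(n)}(\theta)+\xi_i(\theta),\qquad Y_o=\fg^{(n)}(\theta_o)+\xi_o,
\]
where $\fg^{(n)}(\theta)=E[Y_1(\theta)]$ and the dependence of the errors on $n$ is suppressed. CGNP assume the following.

\begin{itemize}
\item[(A1)] (Identifiability) There are positive numbers $b_n\to\infty$ and a function $\fg$ such that $\fg^{(n)}/b_n\to\fg$ uniformly on $\Theta$. For every $\epsilon>0$ there is a $\delta(\epsilon)>0$ such that $\|\fg(\theta)-\fg(\theta_o)\|\le\delta(\epsilon)$ implies $\|\theta-\theta_o\|\le\epsilon$.
\item[(A2)] (Feasibility) The errors are identically distributed with support $\R^r$. In each orthant, the length of the longest error diverges in probability, uniformly in $\theta$.
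\item[(A3)] (Size of the errors) Both $\|\xi_o\|/b_n$ and $\sup_\theta\max_{i\le m}\|\xi_i(\theta)\|/b_n$ tend to zero in probability.
\end{itemize}

The uniformity in (A1) and (A3) is that used in the proof of their Lemma 2. They also take $\fg$ to be one-to-one and continuous at $\theta_o$, which we shall not need. Their wording of (A2) has two readings: the errors have a \emph{common law} for all $n$ and $\theta$, or they have a \emph{varying law} that depends on $n$ and $\theta$. We treat both.

For the positivity of $Z_n$ we use two conditions. Let
\[
\Theta_n=\left\{\theta~:~\|\fg^{(n)}(\theta)-\fg^{(n)}(\theta_o)\|\le1\right\},
\]
and for $s\in\{-1,1\}^r$ let $\Os$ be the open orthant containing $s$.

\begin{itemize}
\item[(B1)] (Prior mass) $\pi(\Theta_n)>0$ for all large $n$.
\item[(B2)] (Spread of the errors) $\xi_o$ is bounded in probability, and for every $K>0$,
\[
\alpha_n(K):=\sup_{\theta\in\Theta_n}\sum_{s}\Pr\left[\xi_i(\theta)\notin Ks+\Os\text{ for all }i\le m\right]\longrightarrow0 .
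\]
\end{itemize}

Condition (B1) is implicit in CGNP. They replace $\fg^{(n)}(\theta)-\fg^{(n)}(\theta_o)$ by $b_n\{\fg(\theta)-\fg(\theta_o)\}$, which identifies their set $\Theta_n$ with ours, and then take an integral against $\pi$ over this set to be positive. Moreover, (B1) is automatic for $\pi$-almost every $\theta_o$. Indeed, for each $n$ and almost every $\theta_o$, the point $\fg^{(n)}(\theta_o)$ lies in the support of the image of $\pi$ under $\fg^{(n)}$.

Condition (B2) follows from (A2) when there is a common law $F$, because then
\[
\alpha_n(K)=\sum_s\{1-F(Ks+\Os)\}^m\longrightarrow 0 .
\]
It also allows varying laws. By the portmanteau theorem, it suffices that $\xi_1(\theta_n)$ converge in distribution, along every sequence $\theta_n\in\Theta_n$, to a law with support $\R^r$, such as a non-singular normal law.

We call $\hat\Pi_n$ \emph{consistent} if it converges in probability to the point mass at $\theta_o$, that is, if $\int\varphi\,d\hat\Pi_n\to\varphi(\theta_o)$ in probability for every bounded continuous $\varphi$.

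\begin{theorem}\label{thm:main}
Assume (A1) and (A3).
\begin{itemize}
\item[(a)] $\hat\Pi_n$ is consistent if and only if $Z_n>0$ with high probability. In that case each ball around $\theta_o$ has posterior mass exactly one, with high probability.
\item[(b)] Under (B1) and (B2), $Z_n>0$ with high probability.
\end{itemize}
In particular, under (A1)--(A3) with a common law, $\hat\Pi_n$ is consistent whenever $\theta_o$ satisfies (B1).
\end{theorem}

Part (a) does not involve (A2). Under either reading, it covers every case in which the conclusion of CGNP is true.

\subsection{Behaviour of the Normalising Constant}

The first complement shows that, outside a prior null set, only the simulations at the true value matter.

\begin{proposition}\label{prop:ae}
For $\pi$-almost every $\theta_o$ and all $n$,
\[
\Pr[Z_n=0]\le\Pr[l_n(\theta_o)=0].
\]
If $r=1$, the right-hand side equals $2/(m+1)$.
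\end{proposition}

For a scalar summary and almost every $\theta_o$, consistency therefore follows from (A1) and (A3) alone.

The second complement concerns the finiteness of $Z_n$, which CGNP do not discuss. Let $\nu^-=\sum_j\max(-\nu_j,0)$.

\begin{proposition}\label{prop:finite}
Assume (A1) and (A3). Then $Z_n<\infty$ with high probability if $\nu^-=0$. The same holds if $\nu^-<m/2$ and, for each $n$, the density $f_0(y\mid\theta)$ is bounded over $y\in\R^r$ and $\theta$ in a fixed ball around $\theta_o$.
\end{proposition}

\section{Illustrative Examples}\label{sec:ex}

The two examples show that neither (B2) nor (B1) can simply be omitted, even if all of (A1)--(A3) are assumed. In both, $\pi$ is uniform on $[-1,1]$ and $m=b_n=n$. For $i=o,1,\ldots,n$, let $N_i$ be standard normal on $\R$, let $W_i$ be standard normal on $\R^2$, and let $V_i$ be uniform on the unit circle. These variables are independent and do not depend on $\theta$. The observed summary is obtained by taking $i=o$ and $\theta=\theta_o$.

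\subsection{A varying error law}

Take any $\theta_o$, and let
\[
Y_i(\theta)=\left(n\theta+N_i,\ V_i+n^{-6}W_i\right)\in\R^3 .
\]
Then (A1) holds with $\fg(\theta)=(\theta,0,0)$, and (A3) and (B1) are clear. The errors have a positive density. An error lies in a given orthant and has $|N_i|>K$ with probability $\Pr[N_1>K]/4$, whatever the value of $n$. Hence (A2) holds with a varying law.

With high probability, each of $V_1,\ldots,V_n$ makes an angle of at least $n^{-2}$ with $V_o$, and $\|W_i\|\le n$ for $i=o,1,\ldots,n$. On this event, for $n>6$, all $i\ge1$ and all $\theta$,
\[
(0,V_o)^Th_i(\theta)\le\cos(n^{-2})-1+2n^{-5}\le-\tfrac13n^{-4}+2n^{-5}<0 .
\]
So $l_n$ vanishes on all of $\Theta$, and $Z_n=0$. Long errors in every orthant need not surround the observed error, and this is where the proof of Lemma 1 of CGNP breaks down.

\subsection{An isolated mean}

Take $\theta_o=0$, and let
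\[
Y_i(\theta)=\left(n\theta,\ \sqrt n\,\mathbf 1_{\{\theta\ne0\}}\right)+W_i\in\R^2 .
\]
Now (A1) holds with $\fg(\theta)=(\theta,0)$, (A2) holds with a common law, and (A3) and (B2) hold. With high probability the second coordinate of $h_i(\theta)$ is positive for all $i\ge1$ and all $\theta\ne0$, so again $Z_n=0$. Here $\Theta_n=\{0\}$, and (B1) fails although the prior density is positive.

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} depends only on where the likelihood is positive. It therefore applies unchanged to other entropy estimators, and to the product of the weights in place of their geometric mean, provided the normalising integral is finite. For the same reason, consistency says nothing about the shape of the posterior or the coverage of its credible sets.

The supremum in (A3) restricts the joint law of the simulations at different parameter values, and is natural when they share random numbers. The theorem, here as in CGNP, concerns the resulting random posterior. A Markov chain that draws fresh replicates at each step targets a different measure, which we have not studied.

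\appendix
\section*{Appendix}

\noindent{\it Proof of Theorem \ref{thm:var}.}
Jensen's inequality gives $e^{L(\theta)}\le\int f(\theta,y,y_o)\,dy$. Hence $C\le f(y_o)<\infty$, and $f'$ is a density. The integrand of a Kullback--Leibler divergence has an integrable negative part, so we may integrate over $y$ first:
\begin{align*}
D_{KL}\left(q\,\|\,f(\cdot,\cdot\mid y_o)\right)&=\int q'(\theta)\left\{\log q'(\theta)-L(\theta)+\log f(y_o)\right\}d\theta\\
&=D_{KL}\left(q'\,\|\,f'(\cdot\mid y_o)\right)+\log\{f(y_o)/C\}.
\end{align*}
The last divergence is non-negative, and is zero exactly when $q'=f'(\cdot\mid y_o)$ almost everywhere.\hfill$\square$

\bigskip

\noindent{\it Proof of Theorem \ref{thm:main}.}
(a) Let $\eta_n$ be the larger of $\|Y_o/b_n-\fg(\theta_o)\|$ and $\sup_\theta\max_i\|Y_i(\theta)/b_n-\fg(\theta)\|$. By (A1) and (A3), $\eta_n\to0$ in probability. If $l_n(\theta)>0$, then $Y_o/b_n$ is a weighted average of the points $Y_i(\theta)/b_n$, so it is within $\eta_n$ of $\fg(\theta)$ as well as of $\fg(\theta_o)$. Thus
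\begin{equation}\label{eq:support}
l_n(\theta)>0\quad\Longrightarrow\quad\|\fg(\theta)-\fg(\theta_o)\|\le2\eta_n .
\end{equation}
When $Z_n>0$ and $2\eta_n\le\delta(\epsilon)$, the posterior therefore gives mass one to $B=\{\theta:\|\theta-\theta_o\|\le\epsilon\}$, and $|\int\varphi\,d\hat\Pi_n-\varphi(\theta_o)|\le\sup_B|\varphi-\varphi(\theta_o)|$. Since $\epsilon$ is arbitrary, this proves sufficiency. For necessity take $\varphi=1$.

\smallskip

(b) If $Z_n=0$, then $l_n=0$ $\pi$-almost everywhere. By Fubini's theorem, for any measurable $A\subseteq\Theta$,
\begin{equation}\label{eq:fubini}
\pi(A)\Pr[Z_n=0]\le\int_A\Pr[l_n(\theta)=0]\,\pi(\theta)\,d\theta .
\end{equation}

Fix one $\theta\in\Theta_n$. Suppose that $\|\xi_o\|\le K-1$ and that each set $Ks+\Os$ contains some $\xi_i(\theta)$. As $\|h_i(\theta)-\xi_i(\theta)\|\le K$, each open orthant contains some $h_i=h_i(\theta)$. Choosing the orthant whose signs match those of $\lambda\in\R^r$ gives $\max_i\lambda^Th_i\ge c\|\lambda\|$, with $c>0$ independent of $\lambda$. Hence $\sum_ie^{\lambda^Th_i}$ attains its minimum over $\lambda$, and at a minimiser
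\[
\sum_{i=1}^me^{\lambda^Th_i}h_i=0 .
\]
The weights $w_i\propto e^{\lambda^Th_i}$ are strictly positive and feasible, so $l_n(\theta)>0$. By (B1) and \eqref{eq:fubini} with $A=\Theta_n$, it follows that for large $n$,
\[
\Pr[Z_n=0]\le\Pr[\|\xi_o\|>K-1]+\alpha_n(K).
\]
By (B2), the right-hand side tends to zero on letting $n\to\infty$ and then $K\to\infty$.\hfill$\square$

\medskip

The weights in part (b) are those of exponentially tilted empirical likelihood \citep{schennach05}. Minimising a sum of exponentials is also a known way to prove theorems of the alternative; see \citet[Section 2.2]{bl06}.

\bigskip

\noindent{\it Proof of Proposition \ref{prop:ae}.}
It suffices to treat one $n$. The space $L^1(\R^r)$ is separable, so for almost every $\theta_o$ the density $f_0(\cdot\mid\theta_o)$ lies in the support of the image of $\pi$ under $\theta\mapsto f_0(\cdot\mid\theta)$. For such $\theta_o$ and every $t>0$, the set
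\[
A=\left\{\theta~:~\|f_0(\cdot\mid\theta)-f_0(\cdot\mid\theta_o)\|_1\le t\right\}
\]
has positive prior mass. For $\theta\in A$, independence shows that the law of $(Y_o,Y_1(\theta),\ldots,Y_m(\theta))$ is within $mt$, in total variation, of the corresponding law at $\theta_o$. So \eqref{eq:fubini} gives $\Pr[Z_n=0]\le\Pr[l_n(\theta_o)=0]+mt$, and we let $t\to0$.

If $r=1$, then apart from ties $l_n(\theta_o)=0$ exactly when $Y_o$ is the smallest or the largest of $Y_o,Y_1(\theta_o),\ldots,Y_m(\theta_o)$. These variables are i.i.d.\ with a density, so the probability is $2/(m+1)$.\hfill$\square$

\bigskip

\noindent{\it Proof of Proposition \ref{prop:finite}.}
With high probability $\eta_n\le1$, and then all the distances in \eqref{eq:H} are at most $2b_n$. Since $l_n\le1$, on this event there is a constant $C_n$ such that for all $\theta$,
\[
l_n(\theta)e^{\hat H_n(\theta)}\le C_nR(\theta),\qquad R(\theta)=\prod_{i=1}^m\min\{1,\rho_{(1),i}(\theta)\}^{-a},\qquad a=\frac{r\nu^-}{m}.
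\]
If $\nu^-=0$, then $R=1$ and we are done.

In the second case $2a<r$. Let $B$ be the given ball, let $M$ bound the densities on it, and fix $\theta\in B$. Let $d_i$ be the minimum of $1$ and the distances from $Y_i(\theta)$ to the replicates of smaller index. Define $d_i'$ likewise with larger indices, so that $R(\theta)\le\prod_i(d_id_i')^{-a}$. Given the replicates of smaller index, the expectation of $d_i^{-2a}$ is at most
\[
J=1+mM\int_{\|y\|\le1}\|y\|^{-2a}\,dy<\infty .
\]
Successive conditioning gives $E[\prod_id_i^{-2a}]\le J^m$, and the same bound holds for the $d_i'$. By the Cauchy--Schwarz inequality $E[R(\theta)]\le J^m$, so $\int_BR(\theta)\pi(\theta)\,d\theta$ is finite almost surely. Finally, \eqref{eq:support} shows that $l_n$ vanishes outside $B$ with high probability.\hfill$\square$

\end{document}
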